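\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The Matchability Phase Transition in Shuffled Graphs\\ via Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the vertex labels of one of two correlated networks are shuffled, one can try to restore them by minimizing the number of edge disagreements. Lyzinski showed that, in the correlated stochastic blockmodel, this procedure passes from failure to success at correlation of order $\sqrt{\log n/n}$. We prove each half of this phase transition in about a page, using no inequality deeper than those of Markov, Chebyshev and Cauchy--Schwarz. Above the threshold, the proof reduces to one $2\times2$ determinant and never refers to the blocks. Below it, we isolate about $\sqrt n$ independent trials and compare each with a negatively correlated model. No concentration theorem, normal approximation or covariance estimate between transpositions is needed. Both conclusions come out stronger than the original ones, and the accompanying theorems on the loss and recovery of mutual information follow quickly.
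\end{abstract}

\section{Introduction}

Joint inference on two networks usually begins with a correspondence between their vertices. If that correspondence has been lost, a natural substitute is the one under which the networks disagree on the fewest edges. The main result of Lyzinski \cite{L} says when this substitute is correct for $\rho$-correlated stochastic blockmodels on $n$ vertices. There are constants $\alpha,\beta>0$ such that the true correspondence is optimal with probability $1-O(n^{-3})$ if $\rho\ge\sqrt{\alpha\log n/n}$ \cite[Theorem 10]{L}. If instead $\rho\le\sqrt{\beta\log n/n}$, then with probability tending to one it is tied or beaten by a member of a prescribed family of disjoint transpositions \cite[Theorem 12]{L}. This transition underlies the theorems of \cite{L} on the information that shuffling destroys and matching restores.

How much machinery does the transition require? Above the threshold, the proof in \cite{L} sorts vertex pairs into six classes according to how a permutation acts on the blocks, follows two kinds of error in each class, and applies two rounds of concentration. The shortest alternative we know is to estimate the mean change in the objective and invoke McDiarmid's inequality, as Lyzinski and Sussman \cite[Theorem 6]{LS} do for centered adjacency matrices. For Erd\H os--R\'enyi graphs there is a more elementary method, due to Cullina and Kiyavash \cite{CK16,CK17}, who factor a generating function over the cycles of the permutation and bound long cycles by $2$-cycles. In the related problem of database alignment, Cullina, Mittal and Kiyavash \cite{CMK} write each factor as the trace of a power of one matrix. In a blockmodel, however, the edge probability changes along a cycle. R\'acz and Sridhar \cite{RS} identify this obstacle and overcome it by recursive estimates, for two blocks with logarithmic degrees.

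Our proof starts from the cycle factorization of \cite{CK16,CK17,CMK}. What we add is that one change of basis, independent of the edge probabilities, makes all the matrices along a cycle symmetric with trace one. Cauchy--Schwarz separates these matrices, and the norm of each is read off from its determinant. Differing edge probabilities then cause no extra work. Compared with the McDiarmid argument, this removes both the estimate of the mean and the concentration theorem, and it also covers sparse graphs.

The saving is larger below the threshold. There, \cite{L} combines the Berry--Esseen theorem, two-sided Gaussian tail bounds, a covariance estimate and the second moment method. The converses for Gaussian weights \cite{G} and for databases \cite{CMK} also use the second moment method. Converses based on mutual information, as in \cite{WXY}, rule out all estimators but do not produce an improving transposition. We keep only about $\sqrt n$ of the transpositions and bound the edges among their vertices by the worst case, which leaves independent trials. A similar device was used for community recovery by Abbe, Bandeira and Hall \cite{ABH}. Each trial is then handled by a change of measure, the classical idea behind lower bounds for large deviations, in a form that needs only Cauchy--Schwarz.

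\medskip
\noindent{\bf Note:} Logarithms are natural, $n\ge2$, and asymptotic notation refers to $n\to\infty$. Theorem numbers in \cite{L} are those of the arXiv version. No result of \cite{L} is used in our proofs, which are given in Appendix \ref{app}.

\section{Background and Definitions}

We first fix the model and the matching objective.

\subsection{Correlated blockmodels}

Let $V=\{1,\dots,n\}$. The letter $e$ will range over the unordered pairs of distinct vertices. The graphs $G_1,G_2$ on $V$ have adjacency matrices $A,B$.

\begin{defn}\label{def:model}
Let $\rho\in[0,1]$ and $p_e\in[0,1]$, and put $v_e=p_e(1-p_e)$. The graphs $G_1,G_2$ are $\rho$-correlated with edge probabilities $(p_e)$ if the pairs $(A_e,B_e)$ are independent, and $\p(A_e=s,B_e=t)$ for $s,t\in\{0,1\}$ is the $(s,t)$ entry of
\begin{equation}\label{eq:law}
\mu_e^\rho=\begin{pmatrix}(1-p_e)^2+\rho v_e&(1-\rho)v_e\\(1-\rho)v_e&p_e^2+\rho v_e\end{pmatrix}.
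\end{equation}
They form a $\rho$-SBM if $V$ is partitioned into blocks $V_1,\dots,V_K$ of sizes $n_1,\dots,n_K$, and $p_{uw}=\Lambda_{ij}$ for $u\in V_i$, $w\in V_j$. Here $K$ and the symmetric matrix $\Lambda\in[0,1]^{K\times K}$ do not depend on $n$.
\end{defn}

Note that $\det\mu_e^\rho=\operatorname{Cov}(A_e,B_e)=\rho v_e$. We write
\[
d_u=\sum_{w\ne u}v_{uw},\qquad R=\{u\in V:d_u>0\}.
\]
Thus $d_u$ is the variance of the degree of $u$. A vertex outside $R$ has the same deterministic neighborhood in both graphs.

\begin{defn}\label{def:nondeg}
A $\rho$-SBM is nondegenerate if there is a constant $c>0$ such that, for all large $n$, we have $d_u\ge cn$ for every $u\in R$.
\end{defn}

Either of the two model assumptions that appear in \cite{L} suffices for this. The first is $\Lambda\in[\eta,1-\eta]^{K\times K}$ for some $\eta>0$, with arbitrary block sizes; in this case $R=V$. The second is $\min_i n_i=\Theta(n)$, with arbitrary $\Lambda$.

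\subsection{Shuffling, matching and matchability}

Let $\Pi(n)$ be the group of permutations of $V$. A permutation $\tau$ acts on pairs by $\tau(\{u,w\})=\{\tau(u),\tau(w)\}$, and hence on graphs. Let $P_\tau$ be its permutation matrix, so that $\tau(G_2)$ has adjacency matrix $P_\tau BP_\tau^T$.

\begin{defn}
A permutation $\tau$ is optimal if it minimizes $\|A-P_\tau BP_\tau^T\|_F$. The graphs are matchable if the identity is the only optimal permutation.
\end{defn}

Expanding the squares gives
\begin{equation}\label{eq:D}
\|A-P_\tau BP_\tau^T\|_F^2-\|A-B\|_F^2=4D_\tau,
\qquad\text{where } D_\tau:=\sum_e(A_e-A_{\tau(e)})B_e.
\end{equation}
The \emph{shuffled graph} is $\bs(G_2)$, where $\bs$ is uniform on $\Pi(n)$ and independent of $(G_1,G_2)$. The \emph{matched graph} $\widehat G_2$ is drawn uniformly from those relabelings of $\bs(G_2)$ that have the fewest edge disagreements with $G_1$. This set of relabelings does not depend on the shuffle.

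\section{Matchability and information loss}

Theorems \ref{thm:high} and \ref{thm:low} are the two halves of the phase transition. Theorem \ref{thm:info} gives the consequences for mutual information.

\subsection{The high correlation regime}

The first half holds for arbitrary edge probabilities. It is proved in Section \ref{pf:high}.

\begin{theorem}\label{thm:high}
Let $G_1,G_2$ be $\rho$-correlated, and suppose that $\rho^2d_u\ge40\log n$ for every $u\in R$. With probability at least $1-2n^{-3}$, the identity is optimal, and every optimal $\tau$ fixes $R$ pointwise and satisfies $\tau(G_2)=G_2$. If $R=V$, this says that the graphs are matchable.

In particular, for a nondegenerate $\rho$-SBM and $\alpha=40/c$, the condition $\rho\ge\sqrt{\alpha\log n/n}$ implies
\begin{equation}\label{eq:high}
\p\big(\exists\,\tau\in\Pi(n):\ \|A-P_\tau BP_\tau^T\|_F<\|A-B\|_F\big)=O(n^{-3}).
\end{equation}
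\end{theorem}

\begin{remark}
Equation \eqref{eq:high} is the conclusion of \cite[Theorem 10]{L}. That theorem is printed without a nondegeneracy hypothesis, but it needs one. Take $K=2$, $n_1=3$ and $\rho=\Lambda_{11}=1/2$, with the other entries of $\Lambda$ equal to zero. With a positive probability that does not depend on $n$, each graph has exactly one edge and these two edges differ. The identity is then not optimal.

The proof in \cite{L} tacitly uses $\e\|A-P_\tau AP_\tau^T\|_F^2=\Omega(kn)$ for permutations that move $k$ vertices. For a within-block transposition moving $u$, this expectation is at most $8d_u$. So, when each block has at least two vertices, the tacit assumption implies that of Definition \ref{def:nondeg}.
\end{remark}

\subsection{The low correlation regime}

Below the threshold, a single swap improves on the true correspondence. The following is proved in Section \ref{pf:low}.

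\begin{theorem}\label{thm:low}
Let $(G_1,G_2)$ be a $\rho$-SBM with $\Lambda\in[\eta,1-\eta]^{K\times K}$ for some $\eta>0$. Let $\tau_1,\dots,\tau_N$ be disjoint within-block transpositions, where $N\ge\sqrt n$. Fix $\beta\in(0,1/4)$. If $\rho\le\sqrt{\beta\log n/n}$, then
\[
\p\Big(\bigcap_{i=1}^N\big\{\|A-B\|_F\le\|A-P_{\tau_i}BP_{\tau_i}^T\|_F\big\}\Big)
\le\exp\big(-n^{1/2-2\beta-o(1)}\big)\longrightarrow0.
\]
\end{theorem}

Taking $N=\sum_i\lfloor n_i/2\rfloor\ge(n-K)/2$ gives \cite[Theorem 12]{L}. In addition, the improvement found here is strict, the failure probability decays faster than any power of $n$, and the range of $\beta$ does not depend on $\Lambda$.

\subsection{Information lost and recovered}

Write $I$ for mutual information and $H$ for entropy. For a random permutation $\bg$ independent of the graphs, the information lost by applying it is
\[
L(\bg)=I(G_1;G_2)-I(G_1;\bg(G_2)).
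\]
The next theorem is deduced from Theorem \ref{thm:high} in Section \ref{pf:info}.

\begin{theorem}\label{thm:info}
Let $(G_1,G_2)$ be a $\rho$-SBM.
\begin{itemize}
\item[i.] For every $\rho$, we have $L(\bs)\le\log n!$.
\item[ii.] Suppose that the model is nondegenerate and $\rho\ge\sqrt{\alpha\log n/n}$, with $\alpha$ as in Theorem \ref{thm:high}. Then $L(\bs)\ge\log(|R|!)-O(n)$. In particular, $L(\bs)=\Theta(n\log n)$ unless the graphs are deterministic.
\item[iii.] Under the assumptions of part ii, $|I(G_1;G_2)-I(G_1;\widehat G_2)|=O(1/n)$.
\end{itemize}
\end{theorem}

Parts i and ii recover \cite[Theorem 8]{L}, where the lower bound is $\Omega(n\rho^2)$ and deterministic graphs must likewise be excluded. Part iii recovers \cite[Theorem 14]{L}, where the bound is $o(1)$.

\section{Discussion and future work}

The block structure plays almost no role in these proofs. Theorem \ref{thm:high} depends only on the variances of the degrees. For example, if $\rho>0$ is constant and all $p_e\le1/2$, it applies once every expected degree exceeds a large enough multiple of $\log n$. Theorem \ref{thm:low} uses the blocks only to supply pairs of vertices with the same edge probabilities.

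We have not tried to make $\alpha$ and $\beta$ meet. Sharp constants are known for Erd\H os--R\'enyi graphs \cite{CK17,WXY} and for two symmetric blocks with logarithmic degrees \cite{RS}, by longer arguments. It would be interesting to know whether an argument as short as the present one can reach the sharp constant for a general $\Lambda$. We also do not address \cite[Conjecture 13]{L}, which concerns the fraction of information lost below the threshold.

\appendix
\section{Proofs and supporting results}\label{app}

\subsection{Proof of Theorem \ref{thm:high}}\label{pf:high}

We begin with a bound for a single permutation.

\begin{lemma}\label{lem}
For $\rho$-correlated graphs and any $\tau\in\Pi(n)$,
\[
\p(D_\tau\le0)\le\exp\Big(-\frac{\rho^2}{3}\sum_{e:\,\tau(e)\ne e}v_e\Big).
\]
\end{lemma}

\begin{proof}
The vectors $x_0=(1,0)^T$ and $x_1=(1,\sqrt\rho)^T$ satisfy $x_s^Tx_t=(1+\rho)^{st}$. Define the $2\times2$ matrices
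\[
M_e=\e\big[(1+\rho)^{-A_eB_e}\,x_{A_e}x_{B_e}^T\big].
\]
Each has trace $1$, and is symmetric because $\mu_e^\rho$ is. By Markov's inequality,
\[
\p(D_\tau\le0)\le\e(1+\rho)^{-D_\tau}
=\e\prod_e(1+\rho)^{-A_eB_e}\,x_{B_e}^Tx_{A_{\tau(e)}}
=\prod_{(e_1\cdots e_\ell)}\tr(M_{e_1}\cdots M_{e_\ell}),
\]
where the last product runs over the cycles of $\tau$ on vertex pairs. The last equality holds because the inner products around a cycle multiply to $\tr(x_{A_{e_1}}x_{B_{e_1}}^T\cdots x_{A_{e_\ell}}x_{B_{e_\ell}}^T)$, and the pairs $(A_e,B_e)$ are independent.

A cycle of length one contributes $1$. For $\ell\ge2$, the Cauchy--Schwarz bounds $|\tr(XY)|\le\|X\|_F\|Y\|_F$ and $\|XY\|_F\le\|X\|_F\|Y\|_F$ give
\[
|\tr(M_{e_1}\cdots M_{e_\ell})|\le\|M_{e_1}\|_F\cdots\|M_{e_\ell}\|_F.
\]
A symmetric $2\times2$ matrix $M$ of trace $1$ has $\|M\|_F=\sqrt{1-2\det M}\le\exp(-\det M)$, so it remains to bound $\det M_e$.

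We have $M_e=XWX^T$, where $X$ has columns $x_0,x_1$, and $W$ is $\mu_e^\rho$ with its lower right entry divided by $1+\rho$. Since $\det X=\sqrt\rho$, $\det\mu_e^\rho=\rho v_e$ and $v_e\le1/4$,
\[
\det M_e=\rho\cdot\frac{\rho v_e-\rho(1-\rho)^2v_e^2}{1+\rho}
\ge\frac{\rho^2v_e(1-v_e)}{2}\ge\frac{\rho^2v_e}{3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
Suppose that $\tau$ moves exactly $k\ge1$ vertices of $R$. If it moves $u$, then it moves every pair containing $u$, except possibly $\{u,\tau(u)\}$. Each pair has two endpoints, so
\[
\rho^2\sum_{e:\,\tau(e)\ne e}v_e\ \ge\ \frac{\rho^2}{2}\sum_{u\in R:\,\tau(u)\ne u}\Big(d_u-\frac14\Big)\ \ge\ 18k\log n.
\]
Lemma \ref{lem} gives $\p(D_\tau\le0)\le n^{-6k}$. If $R=V$, there are at most $\binom nk k!\le n^k$ such permutations. The union bound $\sum_{k\ge1}n^{-5k}\le2n^{-3}$ then finishes the proof.

If $R\ne V$, we count slightly differently. Put two permutations in the same class if they agree on $R$ and their inverses also agree on $R$. A term $A_{\tau(e)}B_e$ is deterministic unless $e\subseteq R$ or $\tau(e)\subseteq R$. Hence the variables $D_\tau$ in one class differ by constants, and the events $\{D_\tau\le0\}$ in that class are nested. A class is specified by the $k$ moved vertices of $R$, their images and their preimages, so there are at most $n^{3k}$ classes for each $k$. Therefore, outside an event of probability at most $\sum_{k\ge1}n^{3k-6k}\le2n^{-3}$, we have $D_\tau>0$ for every $\tau$ that moves a vertex of $R$.

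Finally, if $\tau$ fixes $R$ pointwise, then $A$ and $B$ agree on every pair that $\tau$ moves. By \eqref{eq:D}, $D_\tau$ is then the number of edges of $G_2$ that $\tau$ sends to non-edges of $G_2$. This is nonnegative, and it vanishes only if $\tau(G_2)=G_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{pf:low}

Let $n$ be large and put $m=\lfloor\sqrt n\rfloor$. For $i\le m$, let $a_i,b_i$ be the vertices exchanged by $\tau_i$, and let $U$ be the set of these $2m$ vertices. By \eqref{eq:D},
\[
D_{\tau_i}=\sum_{w\ne a_i,b_i}(A_{a_iw}-A_{b_iw})(B_{a_iw}-B_{b_iw}).
\]
Let $S_i$ be the part of this sum with $w\notin U$. Every term lies in $[-1,1]$, so the event $F_i=\{S_i<-2m\}$ implies $D_{\tau_i}<0$. This event depends only on the set $E_i$ of pairs joining $\{a_i,b_i\}$ to $V\setminus U$. The sets $E_i$ are disjoint, so $F_1,\dots,F_m$ are independent.

To bound $\p(F_i)$ from below, put $\delta=5/(\eta\sqrt n)$, and let $\q$ be the model with $\rho$ replaced by $-\delta$. For large $n$ the entries in \eqref{eq:law} remain positive, so $\q$ is a probability law. Under $\q$ the terms of $S_i$ are independent. Because $a_i$ and $b_i$ share a block, the term indexed by $w$ has mean $-2\delta v_{a_iw}\le-\delta\eta$. Thus $S_i$ has mean at most $-\delta\eta(n-2m)\le-4\sqrt n$ and variance at most $n$. Chebyshev's inequality gives $\q(F_i)\ge3/4$.

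We now return to $\p$. The entries of $\mu_e^{-\delta}$ and $\mu_e^\rho$ differ by $\pm(\rho+\delta)v_e$. Also $\mu_e^\rho\ge(1-\rho)\mu_e^0$ entrywise, and $\sum_{s,t}1/\mu_e^0(s,t)=\big(\frac1{p_e}+\frac1{1-p_e}\big)^2=v_e^{-2}$. Hence
\[
\sum_{s,t}\frac{\mu_e^{-\delta}(s,t)^2}{\mu_e^\rho(s,t)}
=1+\sum_{s,t}\frac{(\rho+\delta)^2v_e^2}{\mu_e^\rho(s,t)}
\le1+\frac{(\rho+\delta)^2}{1-\rho}.
\]
Let $\omega$ range over the values of $(A_e,B_e)_{e\in E_i}$. Both laws are products and $|E_i|\le2n$, so Cauchy--Schwarz gives
\[
\frac9{16}\le\q(F_i)^2\le\p(F_i)\sum_\omega\frac{\q(\omega)^2}{\p(\omega)}
\le\p(F_i)\exp\Big(\frac{2n(\rho+\delta)^2}{1-\rho}\Big)
\le\p(F_i)\,n^{2\beta+o(1)},
\]
uniformly in $i$. By independence,
\[
\p(D_{\tau_i}\ge0\text{ for all }i\le N)\le\prod_{i=1}^m\big(1-\p(F_i)\big)
\le\exp\big(-n^{1/2-2\beta-o(1)}\big).
\]
In view of \eqref{eq:D}, this is the assertion of the theorem.\qed

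\subsection{Proof of Theorem \ref{thm:info}}\label{pf:info}

We use the chain rule, the data processing inequality and Fano's inequality \cite[Chapter 2]{CT}. The last states that if $X$ takes at most $J$ values and can be guessed from $Y$ with error probability at most $\varepsilon\le1/2$, then $H(X\mid Y)\le h(\varepsilon)+\varepsilon\log J$, where $h$ is the binary entropy. The passage to block-preserving shuffles in part ii, and the use of Fano's inequality in part iii, follow \cite{L}.

For any $\bg$ independent of the graphs, $I(G_1;G_2)=I(G_1;\bg,\bg(G_2))$. The chain rule then gives
\begin{equation}\label{eq:chain}
L(\bg)=H(\bg\mid\bg(G_2))-H(\bg\mid G_1,\bg(G_2)).
\end{equation}
This is at most $\log n!$, which proves part i.

For part ii, let $\Gamma$ be the group of permutations that preserve each block and fix each vertex outside $R$. Then $|\Gamma|=\prod_j|R\cap V_j|!\ge|R|!/K^n$. Let $\bg$ be uniform on $\Gamma$ and independent of everything else. The law of $G_2$ is $\Gamma$-invariant, so $\bg(G_2)$ is independent of $\bg$, and the first term of \eqref{eq:chain} equals $\log|\Gamma|$.

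On the event of Theorem \ref{thm:high}, $\bg$ is the unique $\phi\in\Gamma$ for which $\phi^{-1}(\bg(G_2))$ has the fewest disagreements with $G_1$. By Fano's inequality with $\varepsilon=2n^{-3}$ and $J=n!$, the second term of \eqref{eq:chain} is $o(1)$. Since $\bs\bg$ is uniform on $\Pi(n)$, data processing gives
\[
L(\bs)=L(\bs\bg)\ge L(\bg)=\log|\Gamma|-o(1)\ge\log(|R|!)-O(n).
\]
If the graphs are not deterministic, pick $u\in R$. Every $w$ with $v_{uw}>0$ lies in $R$, so $|R|\ge4d_u\ge4cn$. Together with part i, this gives $L(\bs)=\Theta(n\log n)$.

For part iii, Theorem \ref{thm:high} gives $\p(\widehat G_2\ne G_2)\le2n^{-3}$. There are $2^{\binom n2}$ graphs on $V$, so the chain rule and Fano's inequality yield
\[
|I(G_1;G_2)-I(G_1;\widehat G_2)|\le\max\big\{H(G_2\mid\widehat G_2),\,H(\widehat G_2\mid G_2)\big\}=O(1/n).
\]
This completes the proof.\qed

\end{document}
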